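# The Limits of Resolution Rules

Claude

*Autonomous unpublished manuscript*

# Braids, bounded-depth T&E and short proofs fail on almost all large top-down Sudoku puzzles

**Abstract: On the 9×9 grid, almost all the minimal Sudoku puzzles produced by the standard top-down generator are observed to be solvable by braids, i.e. by one level of Trial-and-Error (T&E). We prove that the opposite holds on large grids. Fix $\varepsilon>0$ and run the generator on any complete $n\times n$ grid. With probability tending to 1, its output has at least $2n^{5/3}$ cells whose values have no propositional resolution proof of size less than $\exp(n^{1/6-\varepsilon})$, in the usual encoding. Patterns on $n^{1/6-\varepsilon}$ variables, used inside $n^{1/6-\varepsilon}$ nested levels of T&E, therefore fail to solve it. The main step is a uniqueness theorem valid for every complete grid: with probability tending to 1, a random set of cells of density $(17/n)^{1/3}$ contains only connected trades of bounded size. It also gives a polynomial time generator of puzzles which, with probability tending to 1, have a unique solution and satisfy the same lower bound.**

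**Keywords:** constraint satisfaction problem, resolution rule, braids, Trial-and-Error, minimal puzzle, top-down generator, proof complexity, Sudoku rating.

## I. INTRODUCTION

Berthier [1] asked how closely a Constraint Satisfaction Problem (CSP) can be approximated by a resolution theory. In [2], he proved that braids have the same power as T&E and he gave a striking empirical answer for 9×9 Sudoku: whips solved each of 10,000 random minimal puzzles, and braids each of 1,000,000. The generator behind these statistics works top-down [3]: it erases the entries of a complete grid in random order, as long as the solution remains unique. Does this success reflect a property of random minimal puzzles, or only the small size of the grid? We show that it does not survive on large grids, whatever the source of complete grids, even if braids are replaced by far stronger forms of reasoning.

The NP-completeness of Sudoku [4] says nothing about the output of a generator. Random erasure from Latin Squares and Sudoku grids is known experimentally to give hard instances [5, 6]. Exponential resolution lower bounds are known for unsatisfiable instances with independent random constraints [7, 8, 9, 10], and our last step uses their methods. The closest analysed model is a perfect matching planted among independent random hyperedges. A hard phase is predicted for it in [11]. Villani and Yang [12] prove that uniqueness persists beyond the threshold they obtain for peeling (the analogue of Singles), and they conjecture a computational gap.

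Two difficulties are specific to our question. Firstly, the generator rejects some erasures, and these rejections might keep the puzzle easy. Secondly, candidates are not independent: they are determined by the erased cells and by a grid that may have any structure. We deal with both by a uniqueness theorem for arbitrary grids. Its proof borrows random-order exposure from entropy counting [13], and the replacement of a sparse set by a density function from [14, 15].

Section II states the results. Section III shows that small sets of false candidates are almost trees. Sections IV and V prove the uniqueness theorem. Section VI finds a large sub-puzzle in which every variable has at least four candidates. Finally, section VII proves that no short proof decides any cell of this sub-puzzle.

## II. THE MAIN THEOREM

*A. Puzzles, proofs and patterns*

Throughout, $n$ is a perfect square and blocks have side $\sqrt n$. A *band* is a horizontal line of blocks and a *stack* is a vertical one.

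Definitions: a *label* is a triple (number, row, column). As in [2], we use the four families of CSP variables $X_{rc},X_{rn},X_{cn},X_{bn}$. We identify each variable with the set of its $n$ labels. Two different labels are *linked* if some variable contains both.

Definition: for a puzzle $P$, the formula CNF($P$) has one Boolean unknown per label. It has a *positive clause* for each variable (one of its labels is true), a *binary clause* for each linked pair (they are not both true) and a unit clause for each clue. A *refutation* is a derivation of the empty clause by propositional resolution, which infers $A\vee B$ from $A\vee x$ and $B\vee\neg x$. Its *size* is its number of clauses.

Definition: a *deduction of size $w$* obtains a value, an elimination or a contradiction as a logical consequence of the current knowledge state, the binary clauses and at most $w$ positive clauses. The rules of the Basic Resolution Theory have size at most 1. A whip or a braid of length $w$ has size at most $w$.

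Definition: the procedure T&E($0,w$) applies deductions of size $w$ until quiescence. The procedure T&E($d+1,w$) also eliminates any candidate whose assertion leads T&E($d,w$) to a contradiction. Thus T&E($1,1$) already subsumes the T&E of [2], hence braids of all lengths.

Definition: the *top-down generator* visits the cells of a complete grid $G$ in uniformly random order. It erases an entry if the solution remains unique, and otherwise *rejects* the cell. A rejected cell could never be erased later, so the output is minimal and this is equivalent to the description in [3].

*B. Statements*

"With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$, uniformly in $G$.

***Theorem 1: fix $0<\varepsilon<1/6$. Let $P$ be the output of the top-down generator on any complete $n\times n$ grid $G$. W.h.p., $P$ has a set $S$ of at least $2n^{5/3}$ empty cells with the following property. In each cell of $S$, the true candidate and at least three false candidates are such that, whichever truth value is substituted for any one of them, CNF($P$) has no refutation of size less than $\exp(n^{1/6-\varepsilon})$.***

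***Corollary 1: under the same assumptions, w.h.p.:***

***(a) for $d,w\le n^{1/6-\varepsilon}$, T&E($d,w$) leaves at least $2n^{5/3}$ cells of $P$ undecided;***

***(b) every resolution proof of uniqueness, i.e. every refutation of CNF($P$) together with the clause "some cell differs from $G$", has size at least $\exp(n^{1/6-\varepsilon})$.***

***Corollary 2: for each such $\varepsilon$, a randomised polynomial time algorithm turns any complete grid into a puzzle (not necessarily minimal) which w.h.p. has a unique solution and satisfies the conclusion of Theorem 1.***

*C. Conventions*

Fix $G$, let $V$ be its set of cells and put
$$p=(17/n)^{1/3},\qquad N=n^2p,\qquad s=n^{1/6-\varepsilon/2}.$$
We obtain the random order by giving the cells independent uniform times in $[0,1]$. The set $R$ of cells visited by time $p$ contains each cell independently with probability $p$. W.h.p. $|R|=(1+o(1))N$.

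In first moment computations, a configuration with $j$ cells, or an extension adding $j$ new cells, has *weight* $p^j$. The letter $C$ denotes constants, and $n$ is always large enough.

We use Janson's inequalities [16, Theorems 2.14 and 2.18]. Let $Y$ count the members of an indexed family of nonempty sets that are contained in $R$, and let $\mu=\mathbb EY$. Let $\bar\Delta$ be the sum of $p^{|A\cup B|}$ over ordered pairs of intersecting members, diagonal included. Then
$$\Pr(Y\le\mu-t)\le e^{-t^2/(2\bar\Delta)},\qquad \Pr(Y=0)\le e^{-\mu^2/\bar\Delta}.$$

## III. FALSE LABELS AND THEIR CYCLES

*A. The cells of a label*

The label $G_v$ that $G$ places in cell $v$ is *true*. The other labels are *false*. Each variable contains exactly one true label. We write $X(v,1),\dots,X(v,4)$ for the rc, rn, cn and bn variables containing $G_v$.

Definition: the *cells* $e_1,\dots,e_4$ of a label $e$ are defined by $e\in X(e_i,i)$. Thus $e_1$ is its position, and $e_2,e_3,e_4$ are the cells where $G$ places its number in its row, column and block. A label *lies in* a set $H$ if all its cells do.

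If $H$ is the set of empty cells, the labels lying in $H$ are exactly the candidates left by elementary constraint propagation. For a false label, $e_1,e_2,e_3$ are distinct and $e_4\ne e_1$. We call it *degenerate* if $e_4\in\{e_2,e_3\}$.

***Lemma 1: (a) a cell belongs to at most $4n$ false labels, of which $O(\sqrt n)$ are degenerate; (b) two distinct cells belong together to $O(\sqrt n)$ false labels, of which $O(1)$ are degenerate; (c) three distinct cells belong together to at most one false label.***

Proof: any two of $e_1,e_2,e_3$ determine $e$, and so do $e_1,e_4$. Each of the pairs $e_2,e_4$ and $e_3,e_4$ leaves at most $\sqrt n$ possibilities. This gives (b).

If $e_2=e_4$, then $e_1$ and $e_2$ share a row and a block, while $e_2$ and $e_3$ are occurrences of one number in one stack. Any one of these three cells thus leaves at most $\sqrt n$ possibilities. The case $e_3=e_4$ is symmetric. This gives (a).

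Suppose two false labels share three cells. At least two of these cells carry the number of each label, so the labels have the same number. If a shared cell does not carry it, this cell is the position of both labels and they are equal. Otherwise the shared cells are $e_2,e_3,e_4$, in three different blocks. Then $\{e_2,e_4\}$ is the only pair in a common band and $\{e_3,e_4\}$ is the only pair in a common stack. The roles of the cells are determined, and so is the label. qed.

*B. Explorations*

Definitions: the *incidence graph* of a set $F$ of false labels joins each $e\in F$ to $e_1,\dots,e_4$. A degenerate label has a double edge, which counts as a cycle. Connectedness, cycles and trees refer to this graph. A single cell is regarded as a tree with no label. If $F$ is connected and has $k$ cells, its *excess* is its number of independent cycles:
$$\operatorname{exc}(F)=3|F|+1-k.$$

We explore a connected $F$ from a root cell, keeping a list of known cells. Each step uses a label having an unknown cell, and appends its unknown cells to the list.

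– A *closing step* uses a degenerate label with a known cell, or a non-degenerate label with at least two known cells. Its *anchor* is the first listed cell of the label in the former case, the second in the latter.

– A *free step* is made only if no closing step is possible. It uses a label with one known cell, its anchor, and adds three cells.

We always choose the earliest possible anchor. For each kind of step, the anchors therefore move forward in the list. We stop when all the cells are known.

Given its anchor, a free step has total weight at most $4np^3=68$. If at most $k\le n^{1/6}$ cells are known, Lemma 1 bounds the total weight of a closing step by
$$O(k\sqrt n\,p^2+k^2p)=O(kn^{-1/6}).$$

Consider explorations with $k$ cells, $t$ free steps and $b$ closing steps, so that $3t+b+1\le k\le3t+2b+1$. The free anchors can be chosen in at most $2^{k+t}$ ways. The closing anchors and the interleaving of the steps can each be chosen in at most $\binom{k+b}{b}$ ways. The total weight of these explorations is thus at most
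$$2N\cdot1088^{\,t}\binom{k+b}{b}^2\,(Ckn^{-1/6})^b.\tag{1}$$

*C. Small sets are almost trees*

***Lemma 2: there is a constant $K=K(\varepsilon)$ such that, w.h.p., every connected set $F$ of false labels lying in $R$ satisfies:***

***(a) if $|F|\le5\ln n$, then $\operatorname{exc}(F)\le K$;***

***(b) if $|F|\le s$ and $F$ has no cycle with at most $K$ labels, then $\operatorname{exc}(F)\le|F|/40$.***

***Moreover, w.h.p. no cell belongs to more than $\ln n$ false labels lying in $R$.***

Proof: for $k\le4s$, expression (1) is at most $n^2C^kn^{-\varepsilon b/2}$. Summing over the $O(s^3)$ triples $(k,t,b)$, we find a constant $K'$ such that w.h.p. every exploration of a set with $|F|\le s$ has
$$b\le K'(1+|F|/\ln n).$$

Let $W$ be the set of unused labels of $F$. A label contributes to the excess 3 minus the number of cells it adds, so
$$b+3|W|\le\operatorname{exc}(F)\le2b+3|W|.$$
Let $B$ consist of the cells added by closing steps and by free steps immediately followed by a closing step. Include the root if the first step is a closing step. Then $|B|\le5b$.

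We claim that each $e\in W$ has three cells in $B$. Consider the last free step up to the moment when all the cells of $e$ are known. If there is none, all these cells are in $B$. Otherwise, just before that step, $e$ was not available for a closing step, so it had at least three unknown cells. They were added by that free step and by the closing steps following it. By Lemma 1(c), the free step did not add them all. This proves the claim. Notice that, in particular, positive excess implies $b\ge1$.

In case (a), $b$ is bounded, and $|W|\le\binom{5b}{3}$ by Lemma 1(c).

For (b), take a minimal counterexample $F$. It has a cycle, so $|F|>K$. Minimality, applied to the components of $W$, shows that $W$ has at least $2|W|$ cells. It has at most $|B|+|W|$ cells, whence $|W|\le5b$. Therefore
$$\operatorname{exc}(F)\le17K'(1+|F|/\ln n)\le|F|/40$$
if $K$ is large enough, a contradiction.

Finally, by (a), any $\lfloor\ln n\rfloor$ labels through one cell contain a tree of $t=\lfloor\ln n\rfloor-K$ labels through it. The expected number of such trees is at most $n^2\,68^t/t!=o(1)$. qed.

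## IV. TRADES AND THE UNIQUENESS THEOREM

*A. Trades*

Definition: a *trade* is a nonempty set $M$ of false labels such that, for each cell $v$ of $M$, each of the four variables $X(v,i)$ contains exactly one label of $M$. It has as many cells as labels, and this number is its *size*.

The false labels of any other complete grid form a trade, whose cells form an "unavoidable set" [17]. The incidence graph of a trade is 4-regular, and its components are trades.

***Theorem 2 (uniqueness theorem): there is an absolute constant $K_0$ such that, w.h.p., every connected trade lying in $R$ has size at most $K_0$.***

Theorem 2 is the conjunction of Lemma 3 below and Lemma 6 in the next section.

*B. Trades of intermediate size*

***Lemma 3: there are absolute constants $K_0$ and $\delta>0$ such that, w.h.p., no connected trade of size $k$ with $K_0<k\le\delta N$ lies in $R$.***

Proof: we assume Lemma 2(a), with $\varepsilon=1/12$. We first check that $R$ w.h.p. has two more properties.

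(A) For every cell $v$ and $j\in\{1,2,3\}$, at most $Cp^{-j}$ false labels through $v$ have at most $j$ cells outside $R\cup\{v\}$.

(B) Any $a$ rows and $a$ columns cross in at most $6a^2p+4a\log_2n$ cells of $R$.

For (A), let $Y_1$ count the false labels through $v$ with a distinguished cell in $R\setminus\{v\}$. Let $Y_2$ count those with two such cells, and $Y_3$ the degenerate ones with one. Take $q=\lceil\ln^2n\rceil$ and expand the $q$-th moments one factor at a time. By Lemma 1, their $q$-th roots are respectively
$$O(np+q\sqrt n),\qquad O(np^2+q\sqrt n\,p+q^2),\qquad O(\sqrt n\,p+q).$$
By Markov's inequality, $Y_1=O(p^{-2})$ and $Y_2,Y_3=O(p^{-1})$, except with probability $3e^{-q}$. With Lemma 1(a), this gives (A). Property (B) follows from a union bound and the binomial estimate $\Pr(Y\ge t)\le2^{-t}$ for $t\ge6\mathbb EY$.

Now let $M$ be a trade as in the statement and put $x=k/N$. We shall extract from it an improbable configuration.

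*Light lines.* Call a row or a column *light* if it contains at most $x^{1/4}np$ cells of $M$. At most $x^{3/4}n$ rows, and as many columns, are not light. By (B), they cross in at most $(6\sqrt x+o(1))k\le k/4$ cells of $R$, if $\delta$ is small. So at least $3k/4$ labels $e\in M$ have $e_1$ on a light line.

*Tree neighbourhoods.* Call two labels of $M$ adjacent if they share a cell. Each label has at most 12 neighbours. Put $\beta=13^{-5}/2$ and $\ell=8/\beta$. We claim that at most $k/4$ labels have a cycle in their ball of radius $\ell+1$.

Otherwise, $\Omega(k)$ of these balls would be pairwise cell-disjoint. Some walk of at most $2k$ steps visits all of $M$. For $K_0$ large, a stretch of this walk of bounded length would contain $K+1$ of their centres. This stretch and these $K+1$ balls would contradict Lemma 2(a).

*Selected labels.* At least $k/2$ labels thus have both a light line and a tree ball. Select $\lceil\beta k\rceil$ of them at mutual distances greater than 5. In each selected label $e$, *keep* $e_1,e_2$ if the row of $e_1$ is light, and keep $e_1,e_3$ otherwise. *Drop* its other two cells. Let $M'$ be the set of labels of $M$ with no dropped cell.

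Start from a kept cell and follow fewer than $\ell$ labels of $M'$. Of the four labels through the cell reached, at most one contains a dropped cell. Indeed, two such labels would meet the same selected label, by the distance condition, and this would give a cycle in a tree ball. The path can therefore be continued without backtracking. It follows that each kept cell lies in a component of $M'$ with at least $\ell$ labels. There are at most $k/\ell$ such components.

*Counting.* Consequently, $R$ contains a configuration with at most $k$ cells, built in three stages.

1) Choose a set of at most $k/\ell$ roots. The total weight is at most $\sum_{j\le k/\ell}N^j/j!\le(e\ell/x)^{k/\ell}$.

2) Discover the cells of their components. Each of at most $2k$ moves either advances the anchor in the list, or adds a label through the anchor with $j\in\{1,2,3\}$ new cells. Property (A) passes to subsets of $R$, so we need only count configurations whose own cells satisfy it. Each move then has bounded weight, and this stage has weight at most $C^k$.

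3) Choose $\lceil\beta k\rceil$ known cells and, for each, another known cell on a light line through it. Each pair determines a selected label, which adds two new cells. This stage has weight at most $2^k(2x^{1/4}np\cdot p^2)^{\lceil\beta k\rceil}$.

The product is at most $(Cx^{\beta/8})^k$. Choose $\delta$ such that $C\delta^{\beta/8}\le1/2$. Each term is then at most $2^{-k}$ and tends to 0 for fixed $k$. The sum over $k\le\delta N$ is therefore $o(1)$. qed.

## V. LARGE TRADES

For independent hyperedges, large trades can be excluded by a first moment computation [12]. We recover the same exponent for an arbitrary grid. The idea is that a large trade would let one predict the cells of $R$, revealed in random order, better than chance allows.

*A. Stars*

Definition: a *star* of *type* $I\subseteq\{1,2,3,4\}$ and *centre* $v$ consists of one false label $e^i\in X(v,i)$ for each $i\in I$, such that the $3|I|$ cells $e^i_l$ ($l\ne i$) are distinct and different from $v$. These cells are its *leaves*. The type may be empty.

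By Lemma 1, there are $(1-o(1))n^{|I|}$ stars with given type and centre. Let $\mathcal S_I$ be the set of stars of type $I$ whose leaves lie in $R$. The centre $c(\sigma)$ of such a star $\sigma$ need not lie in $R$.

***Lemma 4: fix a star $\sigma$ of nonempty type. Give each star $\sigma'$ of that type the weight $p^j$, where $j$ counts its leaves that are not leaves of $\sigma$. The stars sharing a leaf with $\sigma$ have total weight $O(1/p)$. Those sharing at least two have total weight $O(n^{-1/6}/p)$.***

Proof: choose a shared leaf $u$, then the label $e$ of $\sigma'$ containing it, then the centre, then the other labels. By Lemma 1, $e$ contributes $O(np^2)=O(1/p)$ in all, and $O(\sqrt n\,p+1)=O(n^{-1/6}/p)$ if it has a second shared leaf.

Given the centre, each other label contributes $O(1)$ in all, and $O(\sqrt n\,p^2+p)=O(n^{-1/6})$ if it has one or two shared leaves. If one of them has three, choose it and the centre first, in $O(1)$ ways. Then $e$, which contains $u$ and the centre, contributes only $O(1)$. qed.

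Fix $\gamma>0$. By Markov's inequality, the following holds with probability at least $1-\gamma$, with constants depending on $\gamma$:

(P1) In each $\mathcal S_I$, $O(n^2/p)$ ordered pairs share a leaf, and $O(n^{11/6}/p)$ share at least two.

Since $N/p=n^2$, the Cauchy–Schwarz inequality gives two consequences of (P1). For any set of $o(N)$ cells, only $o(n^2)$ stars of $\mathcal S_I$ have a leaf in it. For any set of $O(N)$ pairs of distinct cells, only $o(n^2)$ have one of these pairs among their leaves.

Next, for any family of $e^{o(N)}$ subsets $U\subseteq V$ fixed in advance, we have w.h.p.:

(P2) For each $U$ and $I$, the number of stars of $\mathcal S_I$ centred in $U$ is $17^{|I|}|U|+o(n^2)$.

This is trivial for $I=\emptyset$. Otherwise, Lemma 4 gives $\bar\Delta=O(n^2/p)$. By Janson's inequality, a deficit of $\zeta n^2$ has probability $e^{-\Omega(\zeta^2N)}$. This yields the lower bounds for all the sets $U$ and their complements. Chebyshev's inequality gives the total count, and the upper bounds follow by subtraction.

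*B. Replacing a subset of R by a density*

***Lemma 5: fix $0<\eta<1$ and the constants in (P1). There is a family $\mathcal F$ of $e^{o(N)}$ functions $V\to[0,1]$, independent of $R$, each taking $O(1)$ values, with the following property. If $|R|=(1+o(1))N$ and (P1) holds, then for every $T\subseteq R$ there is $f\in\mathcal F$ such that, with $a=f+\eta$:***

***(a) $|T\cap f^{-1}(x)|=x\,|R\cap f^{-1}(x)|$ for every $x$;***

***(b) for every $I$,***
$$\sum_{\sigma\in\mathcal S_I}a(c(\sigma))\prod_{u\text{ leaf of }\sigma}\frac{1_T(u)}{a(u)}\ \le\ \sum_{\sigma\in\mathcal S_I}a(c(\sigma))+\eta n^2.$$

Proof: inner products and norms are those of the uniform measure on $R$. Given a partition of $V$, let $f$ equal $|T\cap U|/|R\cap U|$ on each part $U$ (or 0 if $R\cap U=\emptyset$). Then (a) holds. Starting from the trivial partition, we refine it as long as (b) fails.

Suppose (b) fails for $I$. Replace $1_T$ by $f$ on its left side, one leaf position at a time. There are at most 12 positions and $f/a\le1$, so one replacement lowers the sum by at least $\eta n^2/12$. This means that
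$$\langle1_T-f,\psi_0\rangle\ge\eta/13,$$
where $\psi_0(u)$ is $p$ times a sum over the stars having $u$ in that position and their other leaves in $R$. Each term is $a(c(\sigma))/a(u)$ times one factor $1_T/a$ or $f/a$ for each other leaf. The terms are bounded in terms of $\eta$, so (P1) gives $\|\psi_0\|=O(1)$.

Sample $R'\subseteq R$, keeping each cell with probability $\theta=n^{-1/100}$. Define $\psi_1$ on all of $V$ by the same formula, with the other leaves restricted to $R'$ and the result divided by $\theta^{3|I|-1}$. On $R$, its mean is $\psi_0$. Two terms of $\psi_1(u)$ are independent unless their stars share a second leaf. Hence (P1) gives
$$\mathbb E\|\psi_1-\psi_0\|^2=O(\theta^{-11}n^{-1/6})=o(1).$$
Fix a sample with $|R'|\le3\theta N$ and $\|\psi_1-\psi_0\|=o(1)$.

Truncate $\psi_1$ at a large constant $\Lambda$. This changes the inner product by at most $\|\psi_1\|^2/\Lambda$. Then round down to a multiple of $\eta/100$. The resulting function $\psi$ takes $O(1)$ values and satisfies $\langle1_T-f,\psi\rangle\ge\eta/20$.

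Refine the partition by the values of $\psi$, and let $f'$ be the new density. Then $\langle f'-f,\psi\rangle=\langle1_T-f,\psi\rangle$, so
$$\|f'\|^2-\|f\|^2=\|f'-f\|^2\ge\big(\eta/(20\Lambda)\big)^2.$$
As $\Lambda$ is the same in every round, the process stops after $O(1)$ rounds.

The final $f$ is determined by the following data for each round: the type, the position, the sets $R'$ and $T\cap R'$, and $O(1)$ fractions with denominators at most $n^2$. There are $\exp(O(\theta N\ln n))=e^{o(N)}$ such descriptions. Let $\mathcal F$ be the set of functions they describe. qed.

*C. There is no large trade*

***Lemma 6: for every fixed $\delta>0$, w.h.p. no trade of size at least $\delta N$ lies in $R$.***

Proof: fix $\gamma>0$, and a small $\eta>0$ depending only on $\delta$. Take $\mathcal F$ from Lemma 5. Put $h=|R|$ and $z_j=1-(j/h)^3+\eta$.

*Step 1: an inequality for all markings.* Let $f\in\mathcal F$ and $a=f+\eta$. A *marking* of a sequence of cells $v_1,\dots,v_h$ gives each $v_j$ in turn either a blank or an admissible star centred at $v_j$, where admissibility is defined as follows.

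A variable $X(u,l)$ is *open* at time $j$ if $u$ is the centre of an earlier star and $X(u,l)$ contains no label of an earlier star. A star is *admissible* if all its variables $X(e^i_l,l)$, for $i\in I$ and $l\ne i$, are open.

At time $j$, a blank at $v$ has *score* $1-f(v)$. A star of type $I$ centred at $v$ has score
$$a(v)\,z_j^{\,4-4|I|}\,17^{-|I|}\prod_{u\text{ leaf}}\frac1{a(u)}.$$
Let $w_j$ be the score of the mark given to $v_j$. Let $\nu_j>0$ be the average over $v\in V$ of the total score of the marks available at $v$ at time $j$. It depends only on the earlier cells and marks. Put
$$W_f=\sum_{\text{markings}}\ \prod_{j=1}^h\frac{w_j}{\nu_j}.$$

For independent uniform cells $v_j$, summing from $j=h$ down to 1 gives $\mathbb EW_f=1$. Given $h\le2N$, a random ordering of $R$ is such a sequence conditioned on having distinct terms. This event has probability $e^{-O(h^2/n^2)}=e^{-o(N)}$. By Markov's inequality and a union bound, w.h.p. the average of $W_f$ over the orderings of $R$ is at most $e^{o(N)}$, for all $f\in\mathcal F$.

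Fix such an $R$. From now on, $\mathbb E$ refers only to its ordering. Jensen's inequality and $\ln\nu\le\nu-1$ show that any way of assigning a marking with positive scores to each ordering satisfies
$$\sum_j\mathbb E\ln w_j\ \le\ \sum_j(\mathbb E\nu_j-1)+o(N).\tag{2}$$

We may also assume (P1), (P2) for the level sets of the functions in $\mathcal F$, and $h=(1+o(1))N$. Finally, by (1), we may assume that only $o(N)$ cells belong to a degenerate label lying in $R$, or to two false labels lying in $R$ that share another cell. All this holds with probability at least $1-\gamma-o(1)$.

*Step 2: the marking defined by a trade.* Suppose a trade $M$ of size $k\ge\delta N$ lies in $R$. Let $T$ be its set of cells and take $f$ from Lemma 5. Remove from $M$ the labels through the $o(N)$ exceptional cells just described. This leaves a set $M^-$ of $k-o(N)$ labels.

Given an ordering, mark $v_j$ blank if $v_j\notin T$. Otherwise, mark it with the star formed by the labels of $M^-$ whose last cell is $v_j$. This star is admissible, since no variable contains two labels of $M$. All the scores are positive, by Lemma 5(a).

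*Step 3: the right side of (2).* Put $\tau=j/h$. Admissible stars have their leaves in $T$. Disregard the stars with a leaf in a label of $M\setminus M^-$, and those with two leaves in equal or intersecting labels of $M$. By the consequences of (P1), there are $o(n^2)$ of them, and their scores are bounded.

In any other star with leaves in $T$, the variable at a leaf $u$ contains one label of $M^-$. It is open exactly when $u$ precedes time $j$ and the other three cells of this label do not all precede it. Different leaves involve disjoint sets of cells. The star is therefore admissible with probability
$$\big(\tau(1-\tau^3)\big)^{3|I|}+o(1)\ \le\ (\tau z_j)^{3|I|}+o(1).$$
Let $\bar f$ be the mean of $f$ over $V$. By Lemma 5(b) and (P2), uniformly in $j$,
$$\mathbb E\nu_j\le1-\bar f+(\bar f+2\eta)\sum_Iz_j^{\,4-|I|}\tau^{3|I|}+o(1).$$
The sum over $I$ equals $(z_j+\tau^3)^4=(1+\eta)^4$. Hence $\mathbb E\nu_j\le1+50\eta+o(1)$.

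*Step 4: the left side of (2).* All but $o(N)$ cells of $T$ belong to four labels of $M^-$. Such a cell is a centre once, and a leaf three times on average. Given that it comes at time $\tau h$, its star has on average $4\tau^3+o(1)$ labels. Each label of $M^-$ is used once. Therefore
$$\sum_j\mathbb E\ln w_j=\sum_{R\setminus T}\ln(1-f)-2\sum_T\ln a+k(J_\eta-\ln17)+o(N),$$
where
$$J_\eta=4\int_0^1(1-4\tau^3)\ln(1-\tau^3+\eta)\,d\tau.$$
As $\eta\to0$, $J_\eta$ tends to $J_0$. Integration by parts gives $J_0=4\int_0^13\tau^3d\tau=3$.

We need the elementary inequality
$$(1-x)\ln(1-x)-2x\ln x\ \ge\ -x/e^2\qquad(0\le x\le1).\tag{3}$$
For $x>0$, put $y=(1-x)/x$. The left side divided by $x$ is $y\ln y+(2-y)\ln(1+y)$. If $y\le1/2$, its second term is at least $(1+y)\ln(1+y)\ge y$, and $y\ln y+y\ge-e^{-2}$. If $y\ge1/2$, write it as $2\ln(1+y)-y\ln(1+1/y)$. This is positive, because the subtracted term is always below 1, and is at most $\ln2$ for $y\le1$. So (3) holds.

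By Lemma 5(a), inequality (3) and $x\ln(1+\eta/x)\le\eta$,
$$\sum_{R\setminus T}\ln(1-f)-2\sum_T\ln a=\sum_R\big[(1-f)\ln(1-f)-2f\ln(f+\eta)\big]\ \ge\ -k/e^2-2\eta h.$$

Inequality (2) now becomes
$$k\,(J_\eta-\ln17-e^{-2})\le52\eta h+o(N).$$
Since $3-\ln17-e^{-2}>0.03$ and $k\ge\delta N$, this is false when $\eta$ is small enough in terms of $\delta$. As $\gamma$ was arbitrary, the lemma follows, and with it Theorem 2. qed.

## VI. THE CORE OF A RANDOM MINIMAL PUZZLE

*A. Definition of the core*

Fix an integer $g\ge\max(K,K_0,3)$.

Definition: a cell is *bad* if it lies on a cycle formed by at most $g$ false labels lying in $R$.

Suppose the generator rejects a cell $v\in R$. All the cells erased before it are in $R$, so $v$ belongs to a connected trade lying in $R$. W.h.p. all such trades have size at most $K_0$, by Theorem 2. Every vertex of a 4-regular graph lies on a cycle. Therefore, *w.h.p. the generator erases every cell of $R$ that is not bad*.

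Definition: delete the bad cells from $R$. Then, as long as possible, delete a cell $v$ having a variable $X(v,i)$ with at most two false labels lying in the remaining set. The final set $S$ is the *core*.

Each variable of a cell of $S$ has at least four labels lying in $S$: its true label and three false ones.

*B. The size of the core*

***Lemma 7: w.h.p., $|S|\ge0.98N\ge2n^{5/3}$.***

Proof: let $Y$ be a set of at most $\ln^2n$ cells. Call a variable of a cell of $Y$ *starved outside $Y$* if at most two of its labels have three cells in $R\setminus Y$. This does not depend on $R\cap Y$. We claim that
$$\Pr(r\text{ given variables are all starved outside }Y)\le(7\cdot10^{-6})^r.\tag{4}$$

For each variable in turn, greedily choose as many labels as possible, each with three cells in $R$ that are outside $Y$ and outside the labels already chosen. At most two are chosen per variable, so the possible choices have total weight at most $(1+17+17^2/2)^r$.

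Let $Y'$ be $Y$ together with the chosen cells. No label of these variables has three cells in $R\setminus Y'$. For fixed choices, this event is independent of $R\cap Y'$. For the number of such labels, Lemma 1 gives
$$\mu=(17-o(1))r,\qquad\bar\Delta=\mu+O\big(r^2(n^{3/2}p^5+np^4)\big)=\mu+o(1).$$
Janson's inequality and $162.5\,e^{-17}<7\cdot10^{-6}$ prove (4).

Call an exploration with $t$ free steps *$c$-poor* if at least $t+1-c$ variables of its cells are starved outside its set of cells. For bounded $b$ and $c$, these variables can be chosen in $O((12e)^t)$ ways. Moreover,
$$1088\cdot12e\cdot7\cdot10^{-6}<1/4.$$
By (1) and (4), for $t\le5\ln n$, the expected number of $c$-poor explorations in $R$ with $t$ free steps and at most $K$ closing steps is
$$O(N4^{-t}).\tag{5}$$

*Witnesses.* Assume Lemma 2. Suppose $v$ is deleted because of the variable $X(v,i)$. Let $D(v)$ be the set of false labels of this variable that lie in $R$ and contain a cell deleted earlier. In each of them, choose one such cell as a *parent* of $v$. For bad $v$, put $D(v)=\emptyset$. Let $A(v)$ consist of $v$ and its ancestors, and put
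$$F(v)=\bigcup_{u\in A(v)}D(u).$$

The set $F=F(v)$ is connected. Each of its labels contains two cells of $A=A(v)$. Counting edges in the incidence graph restricted to $A\cup F$ gives
$$|A|\ge|F|+1-\operatorname{exc}(F).$$
Each cell of $A$ that is not bad has a variable starved outside the cells of $F$. These statements remain true, except for starvation at $v$, if we retain only some labels of $D(v)$ and the witnesses of the corresponding parents.

Consider such a full or partial witness, with $|F|\le4\ln n+1$. Its excess is at most $K$, so its exploration has $b\le K$ and $t\ge|F|-K$. It has at most $gK$ bad cells. Otherwise we could attach $K+1$ cycles of at most $g$ labels, each passing through a cell missed by the previous ones, contrary to Lemma 2(a). Its exploration is thus $c$-poor, with $c=K+gK+1$.

Suppose some $F(v)$ has at least $2\ln n$ labels, and take the first such $v$ to be deleted. Add the labels of $D(v)$ one at a time, each with the witness of its parent. We reach a partial witness having between $2\ln n$ and $4\ln n+1$ labels. By (5), this has probability $o(1)$. So w.h.p. all the witnesses have fewer than $2\ln n$ labels.

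*Counting the deleted cells.* By (5) and Markov's inequality, w.h.p. only $o(N)$ cells have $|F(v)|>\sqrt{\ln n}$. If a smaller witness contains a cycle or a bad cell, then $v$ is the root of an exploration having a closing step and at most $\sqrt{\ln n}+g$ steps. By (1), this too concerns w.h.p. only $o(N)$ cells.

Every other deleted cell is the root of a 0-poor tree with at most $\sqrt{\ln n}$ labels. By (1) and (4), the expected number of these rooted trees is at most
$$\sum_{t\ge0}2N\cdot1088^t\,(12e\cdot7\cdot10^{-6})^{t+1}<N/1000.$$
Starvation is preserved when $Y$ grows. For fixed $q$, the expected number of ordered $q$-tuples of cell-disjoint such trees is therefore at most $(N/1000)^q$.

By the degree bound in Lemma 2, each of these witnesses meets only $n^{o(1)}$ others. If there were at least $N/100$ of them, there would be at least $(1-o(1))(N/100)^q$ such tuples. This has probability at most $10^{-q}+o(1)$, and $q$ is arbitrary. qed.

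## VII. THE CORE VS RESOLUTION AND TRIAL-AND-ERROR

*A. Proof of Theorem 1*

Assume the conclusions of Lemmas 2 and 7. Let $P$ be any puzzle obtained from $G$ in which the cells of $S$ are empty. By section VI.A, this w.h.p. includes the output of the generator. We prove the lower bound for every label $Z$ lying in $S$, with either truth value.

Substituting truth values never increases the size needed for a refutation. Give every label not lying in $S$ its truth value in $G$. What remains of CNF($P$) consists of the positive and binary clauses on the labels lying in $S$.

Let $\Gamma$ be the bipartite graph joining these labels to their variables. Contracting each $G_v$ with its four variables gives the incidence graph of the false labels lying in $S$. Only trees are contracted, and $S$ has no bad cell. Lemma 2 therefore shows that:

– $\Gamma$ has degrees at most $\Delta=1+\ln n$ and no cycle of length at most 6;

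– every subgraph of $\Gamma$ with $j\le s$ vertices has at most $j+j/40$ edges.

*Removing the wide clauses.* We use a random restriction, as in [8]. Tag each label independently with probability $\rho=\Delta^{-7}$. Retain the tagged labels at distance greater than 6, in $\Gamma$, from $Z$ and from every other tagged label. Give them independent uniform truth values, and give $Z$ its prescribed value. Finally, set to false every label linked to one that has been set to true.

Every binary clause involving an assigned label is now satisfied. A positive clause that is not satisfied loses at most one label. Indeed, at most one of $Z$ and the retained labels is within distance 3 of its variable, and if this label caused two losses there would be a cycle of length at most 6. So every remaining positive clause has at least three labels.

A clause with at least $s/40$ literals contains $\Omega(s/\Delta^{13})$ labels at distance greater than 12 from each other and from $Z$. Each satisfies the clause with probability at least $\rho/4$, independently. The clause thus survives with probability $\exp(-\Omega(s/\Delta^{20}))$.

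Suppose there is a refutation of size less than $\exp(n^{1/6-\varepsilon})$. By a union bound, some restriction turns it into a refutation in which every clause has fewer than $s/40$ literals. We show that the restricted formula has no such refutation.

*A wide clause is needed.* Following [9], let $m(Q)$ be the least number of positive clauses which, together with the binary clauses, imply the clause $Q$. We claim that
$$1\le m(Q)\le s/10\quad\Longrightarrow\quad|Q|\ge m(Q)/2.\tag{6}$$

Let $\mathcal X$ be a set of $m(Q)$ variables whose positive clauses suffice. Take $X\in\mathcal X$ and a remaining label $y\in X$. Some assignment satisfies the binary clauses and the clauses of $\mathcal X\setminus\{X\}$, and falsifies $Q$. Choose one with a minimal set of true labels. It makes all the labels of $X$ false.

Switching $y$ to true must either satisfy $Q$ or violate a binary clause. So either $y$ occurs in $Q$, or $y$ is linked, through a variable $Y\ne X$, to a label $y'\notin X$ that the assignment makes true. By minimality, $y'$ occurs in $Q$ or belongs to some $X'\in\mathcal X\setminus\{X\}$. Thus an initial segment of $X,y,Y,y',X'$ is a path of $\Gamma$ that ends at a label of $Q$ or at another member of $\mathcal X$.

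Take the union of these paths, for three labels $y$ of each $X\in\mathcal X$. It has at most $10|\mathcal X|\le s$ vertices. The members of $\mathcal X$ have degree at least 3 in it, and only labels of $Q$ can have degree 1. Hence
$$|\mathcal X|-|Q|\ \le\ \sum(\text{degree}-2)\ \le\ 2\cdot10|\mathcal X|/40,$$
which proves (6).

The binary clauses alone are satisfiable, so (6) gives $m>s/10$ for the empty clause. Axioms have $m\le1$, and $m$ is subadditive under resolution. The first clause of a refutation with $m>s/20$ therefore has $m\le s/10$. By (6), it has more than $s/40$ literals, a contradiction. qed.

*B. Proofs of the corollaries*

For Corollary 1(a), we translate nested T&E into resolution in the standard way (see [18]). A deduction of size $w$ can be checked by trying all the values of its $w$ variables. Each branch contradicts a link, a known fact or the negated conclusion; otherwise, making all the other labels false would give a counter-model. The deduction thus costs $n^{O(w+1)}$ resolution steps.

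Under hypotheses $Z_1,\dots,Z_j$, record a fact $L$ by a subclause of $\neg Z_1\vee\dots\vee\neg Z_j\vee L$, and omit the unsuccessful trials. Each call of the procedure makes at most $n^3+1$ deductions or successful trials. A run of T&E($d,w$) therefore gives a derivation of size $n^{O(d+w+1)}$.

If the run decided a cell $v\in S$, setting $G_v$ to false would turn this derivation into a refutation. This contradicts Theorem 1, applied with $\varepsilon/2$.

For Corollary 1(b), set $G_v$ to false for some $v\in S$. This satisfies the additional clause, and Theorem 1 applies.

For Corollary 2, draw $R$ and erase its cells that are not bad. As $g$ is constant, this takes polynomial time. By Theorem 2, w.h.p. all the cells of every trade lying in $R$ are bad, so the solution is unique. The cells of the core are empty, so subsection A applies. qed.

*C. Comments on the scope of the theorem*

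Backtracking and standard clause learning produce resolution proofs [19]. By Corollary 1(b), these methods, run on CNF($P$), w.h.p. need superpolynomial time to certify that the generator's output has only one solution.

The theorem does not cover rules that assume uniqueness, or counting and matching arguments on more than $n^{1/6-\varepsilon}$ variables. Nor does it bound the time needed to find the solution by guessing. It concerns the top-down distribution, which differs from the uniform distribution on minimal puzzles [3]. It is asymptotic, and we do not claim that the exponent $1/6$ is optimal.

## VIII. CONCLUSION

We have shown that, on every large complete grid, uniqueness outlasts local deduction. By the time the top-down generator has visited a fraction $(17/n)^{1/3}$ of the cells, it has w.h.p. rejected only cells belonging to trades of bounded size. It has also already emptied a core in which no short resolution proof decides a single cell, and later erasures cannot make this core easier.

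The proportion of top-down minimal puzzles solved by whips, by braids or by any fixed depth of T&E is observed to be close to 1 for $n=9$. It tends to 0 as $n$ grows.

## REFERENCES

[1] D. Berthier, From Constraints to Resolution Rules, Part I: conceptual framework, arXiv:1304.3208.

[2] D. Berthier, From Constraints to Resolution Rules, Part II: chains, braids, confluence and T&E, arXiv, 2013.

[3] D. Berthier, Unbiased Statistics of a Constraint Satisfaction Problem – a Controlled-Bias Generator, arXiv:1111.4083.

[4] T. Yato & T. Seta, Complexity and completeness of finding another solution and its application to puzzles, *IEICE Trans. Fundamentals*, 2003.

[5] D. Achlioptas, C. Gomes, H. Kautz & B. Selman, Generating satisfiable problem instances, *AAAI*, 2000.

[6] M. Prates & L. Lamb, Problem Solving at the Edge of Chaos: Entropy, Puzzles and the Sudoku Freezing Transition, arXiv:1810.03742.

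[7] V. Chvátal & E. Szemerédi, Many hard examples for resolution, *J. ACM*, 1988.

[8] P. Beame & T. Pitassi, Simplified and improved resolution lower bounds, *FOCS*, 1996.

[9] E. Ben-Sasson & A. Wigderson, Short proofs are narrow – resolution made simple, *J. ACM*, 2001.

[10] M. Molloy & M. Salavatipour, The resolution complexity of random constraint satisfaction problems, *SIAM J. Comput.*, 2007.

[11] U. Adomaityte, A. Toshniwal, G. Sicuro & L. Zdeborová, Planted matching problems on random hypergraphs, arXiv:2209.03423.

[12] L. Villani & D. Yang, Planted Matchings in Random Hypergraphs, arXiv:2612.05323.

[13] N. Linial & Z. Luria, An upper bound on the number of high-dimensional permutations, *Combinatorica*, 2014.

[14] A. Frieze & R. Kannan, Quick approximation to matrices and applications, *Combinatorica*, 1999.

[15] D. Conlon & W. T. Gowers, Combinatorial theorems in sparse random sets, *Ann. of Math.*, 2016.

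[16] S. Janson, T. Łuczak & A. Ruciński, *Random Graphs*, Wiley, 2000.

[17] G. McGuire, B. Tugemann & G. Civario, There is no 16-Clue Sudoku, arXiv:1201.0749.

[18] O. Kullmann, Upper and lower bounds on the complexity of generalised resolution and generalised constraint satisfaction problems, *Ann. Math. Artif. Intell.*, 2004.

[19] P. Beame, H. Kautz & A. Sabharwal, Towards understanding and harnessing the potential of clause learning, *J. Artif. Intell. Res.*, 2004.
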